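\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}

\title{A Short Convergence Proof for the Asynchronous Stochastic\\ Proximal Gradient Algorithm with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ProxSVRG is a standard method for regularized empirical risk minimization. Meng et al.\ stated a linear convergence rate for its asynchronous version, Async-ProxSVRG, on sparse data. We give a short proof of this rate, in which a Bregman divergence cancels the part of the variance that depends on the stale iterate. The printed theorem needs a repair. It can fail when the delay parameter $\tau$ is below $1$, and its proof uses $\tau$ as a bound on the delays, although only their means are assumed bounded. For $\tau\ge1$ and delays bounded by $\tau$, or dominated by a variable with root mean square at most $\tau$, our proof covers the entire printed step-size range and gives a smaller contraction factor. A second, longer argument obtains the printed factor from the bound on the means alone, with a different constant in the step-size condition.
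\end{abstract}

\section{Introduction}

This paper concerns regularized empirical risk minimization (R-ERM),
\begin{equation}\label{erm}
\min_{x\in\mathbb{R}^d}P(x)=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
Here $f_i$ is the smooth convex loss on the $i$-th training example, and $R$ is a convex regularizer that may be non-smooth. Logistic regression with an elastic-net penalty is a typical instance.

When $P$ is strongly convex, ProxSVRG \cite{xiao} solves \eqref{erm} at a linear rate. Meng et al.\ \cite{meng} studied an asynchronous implementation, in which a master applies gradients that workers computed at out-of-date parameters. Let $L$, $\mu$ and $\Delta$ be the smoothness, strong convexity and sparsity constants, $B$ the mini-batch size, $K$ the inner loop size, and $\tau$ a bound on the expected delay. Their Theorem 4.1 asserts that every step size
\begin{equation}\label{step}
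\eta<\min\left\{\frac{2}{5LB\Delta\tau^2},\ \frac{B}{16L}\right\}
\end{equation}
gives, after $s$ stages,
\begin{equation}\label{rate}
\E P(\tilde x_s)-P(x^*)\le\rho^s\,[P(\tilde x_0)-P(x^*)],
\end{equation}
where $x^*$ minimizes $P$ and $K$ is large enough that
\begin{equation}\label{rho}
\rho=\frac{B}{\eta\mu K(B-8\eta L)}+\frac{8\eta L}{B-8\eta L}
\end{equation}
is less than $1$. This theorem is our subject. We do not treat its block-coordinate companion.

Two points in it need attention. First, for small $\tau$ and large $B$, condition \eqref{step} allows steps at which plain gradient descent diverges, so the statement is false as printed. Second, the proof in \cite{meng} replaces the random delay $\tau_k$ by $\tau$ at both of its occurrences in $\tau_k\sum_{l=k-\tau_k}^{k-1}\|x_{l+1}-x_l\|^2$. For steps of equal length this asserts $\E\tau_k^2\le\tau^2$, which follows from $\tau_k\le\tau$ but not from $\E\tau_k\le\tau$.

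Our results are the following.
\begin{enumerate}
\item[(1)] If $\tau\ge1$ and the delays are at most $\tau$, the theorem holds with all its printed constants, and $\rho$ can be decreased. The same short proof handles unbounded delays that are dominated in mean square, and gives a valid step-size condition for $\tau<1$ (Theorem~\ref{main} and Corollary~\ref{cormain}).
\item[(2)] If only $\E\tau_k\le\tau$ is known and $\tau\ge1$, the theorem holds with the printed $\rho$ once the constant $2/5$ in \eqref{step} is replaced by $10^{-8}/\Delta$ (Theorem~\ref{mean}). This proof is longer, and our claim of simplicity applies only to (1).
\end{enumerate}
We have not determined whether the constant $2/5$ itself is valid for all $\Delta$ and all $\tau\ge1$ when only the means are bounded.

Section 2 recalls the sequential method and earlier analyses. Section 3 specifies the asynchronous algorithm, and Section 4 analyzes it. Section 5 gives the counterexample, and Section 6 concludes.

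\section{Background}

We first fix notation for the sequential algorithm, and then compare our argument with existing ones.

\subsection{ProxSGD and ProxSVRG}

Let $\prox_{\eta R}(y)=\operatorname{argmin}_x\{\frac12\|x-y\|^2+\eta R(x)\}$, where $\|\cdot\|$ is the Euclidean norm. For a mini-batch $\mathcal B$, let $f_{\mathcal B}$ be the average of the $f_i$ with $i\in\mathcal B$. ProxSGD iterates $x_{k+1}=\prox_{\eta R}(x_k-\eta v_k)$ with $v_k=\nabla f_{\mathcal B_k}(x_k)$. ProxSVRG \cite{xiao} instead uses the estimator of Johnson and Zhang \cite{johnson},
\[
v_k=\nabla f_{\mathcal B_k}(x_k)-\nabla f_{\mathcal B_k}(\tilde x)+\nabla F(\tilde x),
\]
where the snapshot $\tilde x$ is refreshed once per stage.

\subsection{Existing Convergence Analyses}

The usual analysis of ProxSVRG bounds the variance of $v_k$ by the objective gaps at $x_k$ and $\tilde x$. After summing over a stage, it shifts an index and moves the gaps at the $x_k$ to the other side; see \cite{xiao} and the recent exposition \cite{fareed}. Meng et al.\ follow this route. They compare the delayed estimator with $v_k$ and invoke two results of \cite{xiao}, so the delay must be controlled both in the descent inequality and in the variance.

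Reddi et al.\ \cite{reddi} analyzed asynchronous SVRG for smooth objectives. For composite objectives and a bounded maximum delay, there are analyses of a variant with proximal steps at the workers \cite{huo}, a block-coordinate variant \cite{gu}, and a lock-free proximal SAGA \cite{pedregosa}. These concern algorithms different from the one studied here.

The closest argument to ours is that of Feyzmahdavian, Aytekin and Johansson \cite{feyz} for asynchronous ProxSGD with bounded variance, which builds on \cite{agarwal}. We take from it the one-step inequality and the idea of charging the delay to the squared step lengths. Our change is to keep a Bregman divergence that they drop by convexity, and to use it against the variance at the stale point. A cancellation of this kind appears, without delays, in the analysis of SAGA \cite{defazio}. Here it removes the auxiliary estimator $v_k$, the second delay estimate and the rearrangement of objective gaps. The last of these is needed in \cite{xiao,fareed} even without delays. Summation over random delays by a second-moment bound is also known; see \cite{peng} and \cite[Lemma B.8]{paul}.

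Our proof for delays bounded only in mean combines four known tools. These are earlier iterates as comparison points \cite{shamir}, integration over level sets as in Gehring's lemma \cite{gehring}, the Hardy--Littlewood maximal inequality \cite{hardy}, and the Moreau envelope as a potential \cite{davis}.

\section{Asynchronous ProxSVRG}

We use the consistent read model of \cite{meng}. Each stage begins with a synchronized computation of the full gradient. Workers then repeatedly read the whole parameter vector and send back a variance-reduced gradient. The gradient used in update $k$ was computed at $x_{k-\tau_k}$, where $\tau_k\in\{0,\dots,k\}$ is its \emph{delay}. The mini-batches are independent, and each consists of $B$ indices drawn uniformly, with or without replacement. Algorithm~\ref{alg} shows the process as seen by the master.

\begin{algorithm}[ht]
\caption{Async-ProxSVRG \cite{meng}}\label{alg}
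\begin{algorithmic}
\REQUIRE $\tilde x_0\in\dom R$, step size $\eta>0$, inner loop size $K$, mini-batch size $B$.
\FOR{$s=1,2,\dots$}
\STATE Set $x_0=\tilde x_{s-1}$ and compute $\nabla F(x_0)$.
\FOR{$k=0,\dots,K-1$}
\STATE \textbf{Receive} $u_k=\nabla f_{\mathcal B_k}(x_{k-\tau_k})-\nabla f_{\mathcal B_k}(x_0)+\nabla F(x_0)$.
\STATE \textbf{Update} $x_{k+1}=\prox_{\eta R}(x_k-\eta u_k)$.
\ENDFOR
\STATE Set $\tilde x_s=\frac1K\sum_{k=1}^Kx_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

The following assumptions are those of \cite{meng}, without block separability and the coordinate-wise Lipschitz condition, which we do not need.

\medskip\noindent\textbf{Assumption 1} (Convexity). Each $f_i$ is convex, $R$ is proper, closed and convex, and $P$ is $\mu$-strongly convex.

\smallskip\noindent\textbf{Assumption 2} (Smoothness). Each $f_i$ has an $L$-Lipschitz gradient.

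\smallskip\noindent\textbf{Assumption 3} (Independent Delays with Bounded Mean). The delays and mini-batches are mutually independent, and $\E\tau_k\le\tau$ for every $k$.

\smallskip\noindent\textbf{Assumption 4} (Data Sparsity). Each $f_i$ depends only on the coordinates in a set $S_i$, the features of example $i$. Every coordinate belongs to at most $\Delta n$ of these sets, where $0<\Delta\le1$.

\subsection{Delays Bounded Surely or in Mean Square}

The next assumption holds whenever $\tau_k\le\tau$ for all $k$, with $\bar\tau=\lfloor\tau\rfloor$. It also allows delays with no uniform bound.

\medskip\noindent\textbf{Assumption 3$^+$} (Dominated Delays). Assumption 3 holds, and some random variable $\bar\tau\in\{0,1,2,\dots\}$ satisfies $\E\bar\tau^2\le\tau^2$ and $\Pr(\tau_k\ge m)\le\Pr(\bar\tau\ge m)$ for all $k,m$.

\begin{theorem}\label{main}
Let Assumptions 1, 2, 3$^+$ and 4 hold, with any $\tau\ge0$. If
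\[
8\eta L<B\qquad\text{and}\qquad\eta L\Delta(1+\tau)^2\le\frac78,
\]
then, for every $K\ge1$, \eqref{rate} holds with $\rho$ replaced by the smaller factor
\[
\rho_1=\frac1{\eta\mu K}+\frac{8\eta L}{B-8\eta L}.
\]
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{main}:}
Fix a stage and condition on the earlier ones. Write
\begin{gather*}
y_k=x_{k-\tau_k},\qquad p_k=x_{k+1}-x_k,\qquad e_k=u_k-\nabla F(y_k),\\
h(x)=P(x)-P(x^*),\qquad D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle.
\end{gather*}

\textit{Step 1: Bounds on $D$.}
A convex function $f$ with $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{nesterov}
\[
\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2.
\]
For $f=f_i$, the last norm may be restricted to the coordinates in $S_i$. Averaging over $i$ gives
\begin{equation}\label{breg}
\frac1{2Ln}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le D(x,y)\le\frac{L\Delta}2\|x-y\|^2.
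\end{equation}
Also $D(x,x^*)\le h(x)$, because $-\nabla F(x^*)\in\partial R(x^*)$.

\smallskip\textit{Step 2: One update.}
Let $z\in\dom R$. The inclusion $-p_k/\eta-u_k\in\partial R(x_{k+1})$ and the definition of $D$ give
\begin{align*}
R(x_{k+1})-R(z)&\le\langle-p_k/\eta-u_k,\;x_{k+1}-z\rangle,\\
F(x_{k+1})-F(z)&=\langle\nabla F(y_k),x_{k+1}-z\rangle+D(x_{k+1},y_k)-D(z,y_k).
\end{align*}
Their sum is
\begin{equation}\label{one}
\begin{split}
h(x_{k+1})-h(z)\le{}&\frac{\|x_k-z\|^2-\|x_{k+1}-z\|^2-\|p_k\|^2}{2\eta}\\
&+D(x_{k+1},y_k)-D(z,y_k)-\langle e_k,x_{k+1}-z\rangle.
\end{split}
\end{equation}

\textit{Step 3: The variance.}
Given $\tau_k$ and the past, $e_k$ is the centered average of $B$ uniform draws from the vectors $\nabla f_i(y_k)-\nabla f_i(x_0)$. Hence it has conditional mean zero, and
\begin{equation}\label{var}
\E\|e_k\|^2\le\frac1{Bn}\sum_{i=1}^n\E\|\nabla f_i(y_k)-\nabla f_i(x_0)\|^2.
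\end{equation}
Put $\alpha=8\eta L/B<1$. Split each difference at $\nabla f_i(x^*)$, and use $\|b+c\|^2\le\|b\|^2/\alpha+\|c\|^2/(1-\alpha)$ and Step 1. This gives
\[
4\eta\,\E\|e_k\|^2\le\E D(x^*,y_k)+\frac\alpha{1-\alpha}h(x_0).
\]
By the zero mean and Young's inequality,
\[
-\E\langle e_k,x_{k+1}-x^*\rangle=-\E\langle e_k,p_k\rangle\le4\eta\,\E\|e_k\|^2+\frac{\E\|p_k\|^2}{16\eta}.
\]
Insert these bounds in \eqref{one} with $z=x^*$. The term $\E D(x^*,y_k)$ cancels, and \eqref{breg} leaves
\begin{equation}\label{rec}
\begin{split}
\E h(x_{k+1})\le{}&\frac{\E\|x_k-x^*\|^2-\E\|x_{k+1}-x^*\|^2}{2\eta}+\frac\alpha{1-\alpha}h(x_0)\\
&+\frac{L\Delta}2\E\|x_{k+1}-y_k\|^2-\frac7{16\eta}\E\|p_k\|^2.
\end{split}
\end{equation}

\textit{Step 4: The delay.}
By Cauchy--Schwarz, $\|x_k-y_k\|^2\le\tau_k\sum_{m=1}^{\tau_k}\|p_{k-m}\|^2$. Since $\tau_k$ is independent of $p_0,\dots,p_{k-1}$ and is dominated by $\bar\tau$,
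\[
\E\|x_k-y_k\|^2\le\sum_{m=1}^k\E[\bar\tau\mathbf 1_{\bar\tau\ge m}]\;\E\|p_{k-m}\|^2,
\qquad\text{and}\qquad\sum_{m\ge1}\E[\bar\tau\mathbf 1_{\bar\tau\ge m}]=\E\bar\tau^2\le\tau^2.
\]
Summing over $0\le k<K$ gives $\sum_k\E\|x_k-y_k\|^2\le\tau^2\sum_k\E\|p_k\|^2$. By Minkowski's inequality,
\[
\sum_k\E\|x_{k+1}-y_k\|^2\le(1+\tau)^2\sum_k\E\|p_k\|^2.
\]
So the second line of \eqref{rec} has a nonpositive sum, while the distances in the first line telescope. Convexity of $h$ and $\|x_0-x^*\|^2\le2h(x_0)/\mu$ now give
\[
\E h(\tilde x_s)\le\frac1K\sum_k\E h(x_{k+1})\le\left(\frac1{\eta\mu K}+\frac\alpha{1-\alpha}\right)h(x_0)=\rho_1h(\tilde x_{s-1}).
\]
Iterating over the stages finishes the proof.\qed

\medskip\noindent\textbf{Remark:}
With $\eta=B/(32L)$ and $K\ge64L/(B\mu)$, we get $\rho_1\le5/6$ whenever $1+\tau\le\sqrt{28/(B\Delta)}$. In this range the iteration bound does not depend on the delay, which is the meaning of near linear speedup in \cite{meng}. The range stated there is $\tau\le\sqrt{8/(B^2\Delta)}$.

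\medskip
It remains to check that the printed step sizes are covered.

\begin{corollary}\label{cormain}
Let Assumptions 1, 2, 3$^+$ and 4 hold with $\tau\ge1$. Then every step size satisfying \eqref{step} gives \eqref{rate} with the factor \eqref{rho}.
\end{corollary}

\begin{proof}
Condition \eqref{step} gives $8\eta L<B$ and $\eta L\Delta\tau^2<2/5$. Multiplying its two bounds gives $(\eta L\Delta\tau)^2<\Delta/40\le1/40$. Since $(1+\tau)^2\le\tau^2+3\tau$,
\[
\eta L\Delta(1+\tau)^2<\frac25+\frac3{\sqrt{40}}<\frac25+\frac{19}{40}=\frac78,
\]
so Theorem~\ref{main} applies.
\end{proof}

\subsection{Delays Bounded Only in Mean}

Under Assumption 3 alone, $\E\tau_k^2$ can be as large as $k\tau$, and Step 4 is no longer available. The rate still holds.

\begin{theorem}\label{mean}
Let Assumptions 1--4 hold, with any $\tau\ge0$. If
\[
16\eta L\le B,\qquad4\eta L\Delta\le1,\qquad\eta LB\Delta^2\tau^2\le10^{-8},
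\]
then, for every $K\ge1$, \eqref{rate} holds with $\rho$ replaced by the smaller factor
\[
\rho_2=\frac1{\eta\mu K}+\frac{6\eta L}B.
\]
\end{theorem}

The complete proof is in the Appendix. We have not optimized the constant $10^{-8}$.

\medskip\noindent\textbf{Proof Sketch of Theorem \ref{mean}:}

\textit{Step 1:} Take expectations in \eqref{one} for an arbitrary point $z$ determined by the past.

\textit{Step 2:} Choose $z$ to be the last iterate before the expected gap rises above a given level. This bounds the mean square of the expected gaps over a stage.

\textit{Step 3:} Compare $x_k$ and $x_{k-m}$ with a suitable common point. The resulting bound on $\E\|x_k-x_{k-m}\|^2$ is linear in $m$, so only $\E\tau_k$ enters.

\textit{Step 4:} Use strong convexity to save a fraction of the term $1/(\eta\mu K)$, which absorbs the remaining error.

\medskip\noindent\textbf{Remark:}
Theorem~\ref{mean} allows a step size of order $B/L$ when $1\le\tau\le c/(B\Delta)$, for a small absolute constant $c$. This improves the dependence on $\Delta$ in \cite{meng}, at the cost of a much worse constant. For sparse enough data it contains the printed theorem.

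\begin{corollary}
Let Assumptions 1--4 hold with $\tau\ge1$, and suppose that $\Delta\le2.5\cdot10^{-8}$ or $B\Delta\tau\le4\cdot10^{-4}$. Then every step size satisfying \eqref{step} gives \eqref{rate} with the factor \eqref{rho}.
\end{corollary}

\begin{proof}
As in Corollary~\ref{cormain}, $\eta L\Delta<1/\sqrt{40}<1/4$. Also, \eqref{step} gives $\eta LB\Delta^2\tau^2\le\min\{2\Delta/5,(B\Delta\tau)^2/16\}\le10^{-8}$. Apply Theorem~\ref{mean}.
\end{proof}

\section{A Counterexample}

The condition $\tau\ge1$ cannot be removed from Corollary~\ref{cormain}. Take $d=1$, $n=96$, $R=0$ and $f_i(x)=x^2/2$ for all $i$, so that $L=\mu=\Delta=1$. Let every delay be zero, and put $\tau=1/30$, $B=96$ and $\eta=3$. All the assumptions of \cite{meng} hold, as does Assumption 3$^+$. Condition \eqref{step} reads $3<\min\{15/4,6\}$, and
\[
\rho=\frac4{9K}+\frac13<1\qquad\text{for every }K\ge1.
\]
However, $u_k=x_k$, so $x_{k+1}=-2x_k$ and
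\[
\tilde x_1=\frac{2\,((-2)^K-1)}{3K}\,\tilde x_0.
\]
The coefficient has absolute value at least $1$ for every $K\ge1$. Thus \eqref{rate} fails for every $K$ and every $\tilde x_0\ne0$.

\section{Conclusion}

For bounded or dominated delays, the linear rate of Async-ProxSVRG follows from one proximal inequality with two negative terms. The Bregman divergence pays for the variance at the stale point, and the squared step length pays for the delay. For $\tau\ge1$ this gives the theorem of Meng et al.\ with its constants, while for $\tau<1$ the printed statement can fail. When only the mean delays are bounded, the same rate holds under a modified step-size condition. The best constant in that condition remains to be found.

\appendix
\section{Appendix: Proof of Theorem \ref{mean}}

For a nonnegative sequence $v=(v_1,\dots,v_K)$, define
\[
|v|=\Big(\frac1K\sum_{k=1}^Kv_k^2\Big)^{1/2},\qquad(Mv)_k=\max_{0\le i<k}\frac1{k-i}\sum_{l=i+1}^kv_l.
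\]
The one-sided Hardy--Littlewood maximal inequality \cite{hardy} states that $|Mv|\le2|v|$.

We keep the notation of the proof of Theorem~\ref{main}. Inequalities \eqref{breg}, \eqref{one} and \eqref{var} did not use the domination in Assumption 3$^+$. If $h(x_0)=0$, every iterate equals $x^*$. Otherwise, divide the $f_i$, $R$, $L$ and $\mu$ by $h(x_0)$, and multiply $\eta$ by it. This changes neither the iterates nor the hypotheses, so we may assume $h(x_0)=1$. Put
\[
\theta=\frac{\eta L}B\le\frac1{16},\qquad\gamma=5\theta<\frac13,\qquad N=\eta\mu K,\qquad a=\eta L\Delta\tau.
\]
Then $a^2=\theta\cdot\eta LB\Delta^2\tau^2\le10^{-8}\theta$. Finally, let
\[
H_k=\E h(x_k),\qquad\bar H=\frac1K\sum_{k=1}^KH_k,\qquad
\varepsilon_{k+1}=\gamma+L\Delta\,\E\|x_k-y_k\|^2,\qquad\sigma=\sqrt{1/N+|\varepsilon|}.
\]
Within a stage the iterates take finitely many values, so these quantities are finite. By convexity and iteration over the stages, it suffices to show $\bar H\le1/N+6\theta$.

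\medskip\textit{Step 1: An arbitrary comparison point.}
Let $z\in\dom R$ be determined by $x_0,\dots,x_k$. Since $e_k$ has conditional mean zero and $4\eta L\Delta\le1$,
\begin{align*}
-\E\langle e_k,x_{k+1}-z\rangle&\le\eta\,\E\|e_k\|^2+\frac{\E\|p_k\|^2}{4\eta},\\
D(x_{k+1},y_k)&\le L\Delta\|x_k-y_k\|^2+\frac{\|p_k\|^2}{4\eta}.
\end{align*}
Split each difference in \eqref{var} at $\nabla f_i(z)$ and then at $\nabla f_i(x^*)$. The inequality $\|b_1+b_2+b_3\|^2\le5\|b_1\|^2+\frac52\|b_2\|^2+\frac52\|b_3\|^2$, together with \eqref{breg} and $D(\cdot,x^*)\le h$, gives
\[
\eta\,\E\|e_k\|^2\le10\theta\,\E D(z,y_k)+\gamma\,\E h(z)+\gamma.
\]
As $10\theta\le1$, inequality \eqref{one} yields
\begin{equation}\label{evi}
H_{k+1}+\frac{\E\|x_{k+1}-z\|^2}{2\eta}\le\frac{\E\|x_k-z\|^2}{2\eta}+(1+\gamma)\E h(z)+\varepsilon_{k+1}.
\end{equation}
Hence, for $0\le i\le k\le K$ and $z$ determined by $x_0,\dots,x_i$,
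\begin{equation}\label{sum}
\sum_{l=i+1}^kH_l+\frac{\E\|x_k-z\|^2}{2\eta}\le\frac{\E\|x_i-z\|^2}{2\eta}+(k-i)(1+\gamma)\E h(z)+\sum_{l=i+1}^k\varepsilon_l.
\end{equation}
Taking $i=0$, $k=K$ and $z=x^*$, and using $\|x_0-x^*\|^2\le2/\mu$, we get $\bar H\le\sigma^2$.

\medskip\textit{Step 2: The mean square of the gaps.}
Fix $\lambda\ge1=H_0$. If $\{i+1,\dots,k\}$ is a maximal run of indices $l$ with $H_l>\lambda$, then $H_i\le\lambda$. Apply \eqref{sum} with $z=x_i$ to each such run and add the results:
\[
\sum_{l:\,H_l>\lambda}\big(H_l-(1+\gamma)\lambda-\varepsilon_l\big)\le0.
\]
Integrate over $\lambda\in[1,\infty)$. With $v_l=\max\{H_l-1,0\}$, this gives
\[
\sum_{l=1}^Kv_l\Big(\frac{1-\gamma}2v_l-\gamma-\varepsilon_l\Big)\le0.
\]
Since $(1-\gamma)/2\ge1/3$ and $\gamma\le\varepsilon_l$, Cauchy--Schwarz gives $|v|\le6|\varepsilon|$. Also $H_l=\min\{H_l,1\}+v_l$ and $\min\{H_l,1\}^2\le H_l$. Therefore
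\begin{equation}\label{gaps}
|H|\le\bar H^{1/2}+|v|\le\sigma+6|\varepsilon|.
\end{equation}

\textit{Step 3: A bound linear in the delay.}
For $1\le k\le K$, put
\[
w_k=\min\Big\{1,\frac1{\eta\mu k}\Big\},\qquad G_k=\frac83(MH)_k+\frac43w_k+(M\varepsilon)_k.
\]
We claim that for each $1\le m\le k$ there is a point $z$, possibly random, such that
\begin{equation}\label{near}
\frac{\E\|x_t-z\|^2}{2\eta}\le2mG_k\qquad\text{for both }t=k-m\text{ and }t=k.
\end{equation}

Suppose first that $k\ge2m$. Choose $i$ minimizing $H_i$ among the $m$ indices $k-2m+1,\dots,k-m$. Then $H_i\le2(MH)_k$ and $k-i\le2m$. With $z=x_i$, inequality \eqref{sum} from $i$ to $t$ bounds the left side of \eqref{near} by $(k-i)\big(\frac43H_i+(M\varepsilon)_k\big)\le2mG_k$.

Suppose next that $k<2m$, and apply \eqref{sum} from $0$ to $t$. The choice $z=x_0$ gives the bound $\frac43k+k(M\varepsilon)_k$, and the choice $z=x^*$ gives $\frac1{\eta\mu}+k(M\varepsilon)_k$. The smaller of the two is at most $k\big(\frac43w_k+(M\varepsilon)_k\big)\le2mG_k$. This proves \eqref{near}.

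It follows that $\E\|x_k-x_{k-m}\|^2\le16\eta mG_k$. Since $\tau_k$ is independent of $x_0,\dots,x_k$, for $1\le k<K$ we obtain
\[
\varepsilon_{k+1}=\gamma+L\Delta\sum_{m=1}^k\Pr(\tau_k=m)\,\E\|x_k-x_{k-m}\|^2\le\gamma+16aG_k.
\]
As $\varepsilon_1=\gamma$, this gives $|\varepsilon|\le\gamma+16a|G|$.

To bound $|G|$, note that $|w|^2\le\frac1K\int_0^\infty\min\{1,(\eta\mu t)^{-2}\}\,dt=2/N\le2\sigma^2$. The maximal inequality and \eqref{gaps} then give
\[
|G|\le\frac{16}3|H|+\frac43|w|+2|\varepsilon|\le8\sigma+34|\varepsilon|\le8\sigma+34\sigma^2.
\]
We have $a\le10^{-4}\sqrt\theta$. Moreover $\sqrt\theta\le1/4$, and $\sqrt\theta\le\sigma/2$ because $\sigma^2\ge5\theta$. Hence $16a|G|\le16\cdot10^{-4}(4+8.5)\sigma^2=\sigma^2/50$. Substituting $\sigma^2=1/N+|\varepsilon|$ gives
\begin{equation}\label{err}
|\varepsilon|\le\frac{50\gamma+1/N}{49}.
\end{equation}

\textit{Step 4: Improving the leading term.}
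We show that
\begin{equation}\label{lead}
\bar H\le\frac{15}{16N}+\frac{12}{11}|\varepsilon|.
\end{equation}

Suppose first that $\eta\mu\le1$. For $x\in\dom R$, let
\[
V(x)=\min_z\Big\{\frac{3h(z)}{\eta\mu}+\frac{\|x-z\|^2}{2\eta}\Big\}.
\]
Let $z=z(x)$ be the minimizer and put $A=\mu\|x-z\|^2$. Then $\xi=\frac\mu3(x-z)\in\partial P(z)$, so strong convexity gives
\[
h(x)\ge h(z)+\frac56A,\qquad h(z)\le\frac{\|\xi\|^2}{2\mu}=\frac A{18}.
\]
These imply $h(z)\le h(x)/16$ and $\eta\mu V(x)=3h(z)+\frac12A\le\frac34h(z)+\frac58A\le\frac34h(x)$. Use \eqref{evi} with $z=z(x_k)$, and add $3\E h(z)/(\eta\mu)$ to both sides:
\[
H_{k+1}+\E V(x_{k+1})\le\E V(x_k)+\frac{H_k}{12}+\varepsilon_{k+1}.
\]
Averaging over $k$ gives $\frac{11}{12}\bar H\le\frac3{4N}+\frac1{12K}+|\varepsilon|$. Since $K\ge N$, we get $\bar H\le\frac{10}{11N}+\frac{12}{11}|\varepsilon|$, which implies \eqref{lead}.

Suppose now that $\eta\mu>1$, and write $r_k=\|x_k-x^*\|$. The first update is deterministic, with $y_0=x_0$ and $e_0=0$. So \eqref{breg}, \eqref{one} and $4\eta L\Delta\le1$ give
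\[
H_1+\frac{r_1^2}{2\eta}\le\frac{r_0^2-\frac34\|p_0\|^2}{2\eta}.
\]
Since $H_1\ge\mu r_1^2/2\ge r_1^2/(2\eta)$, we have $r_1\le r_0/\sqrt2$. Thus $\|p_0\|^2\ge(1-1/\sqrt2)^2r_0^2\ge r_0^2/12$, and the right side is at most $\frac{15}{16}\cdot\frac{r_0^2}{2\eta}\le\frac{15}{16\eta\mu}$. Adding \eqref{sum} with $i=1$, $k=K$ and $z=x^*$ gives $\bar H\le\frac{15}{16N}+|\varepsilon|$, so \eqref{lead} holds again.

Finally, \eqref{err} and \eqref{lead} give
\[
\bar H\le\Big(\frac{15}{16}+\frac{12}{539}\Big)\frac1N+\frac{3000}{539}\,\theta\le\frac1N+6\theta=\rho_2,
\]
as required.\qed

\end{document}
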